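# Oracle efficiency and the minimax exponent for a conditional variance function under smooth design feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** The conditional variance function of a nonparametric regression on $[0,1]^d$ is estimated when each design point may depend, through an unknown rule, on all earlier observations. The errors are sub-Gaussian martingale differences. The mean, the variance and the conditional design densities have known Hölder smoothness $s,\beta,\gamma>0$, and the densities are bounded away from zero. Neither stationarity nor mixing is assumed. The minimax exponent in supremum norm is shown to be
$$\min\left\{\frac{\beta}{2\beta+d},\ \Big(1+\frac d{4s}+\frac d{2\beta}\Big)^{-1},\ \frac{s+\gamma}{d}+\frac{(s-\gamma)_+}{d+4s}\right\}.$$
The third term is the price of feedback. It can be dropped for all $s$ and $\beta$ exactly when $\gamma\ge d/4$. The exponent is attained by spline–kernel estimators that correct each residual with later observations, and the lower bound holds with Gaussian errors. Apart from boundary cases, this determines when simultaneous confidence bands can have the same order of width as with a known mean.

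**Keywords** Adaptive design · Confidence band · Infeasible estimator · Martingale · Minimax rate · Variance function

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62C20

## 1 Introduction

Inference on a variance function starts from residuals, so it depends on how well residuals can stand in for errors. Hall and Carroll (1989) and Fan and Yao (1998) showed that a smooth unknown mean has no first-order effect at a fixed point. Cai and Yang (2015) made this uniform. For i.i.d. data on an interval and a twice differentiable mean, their spline–kernel estimator is within $o_p(n^{-1/2})$ of the infeasible estimator built from the true errors. It therefore inherits a simultaneous confidence band (SCB).

The limits of such oracle properties have been studied for designs that do not react to the responses. Let the mean and the variance have smoothness $s$ and $\beta$ in dimension $d$, and put
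$$e_1=\Big(2+\frac d\beta\Big)^{-1},\qquad e_2=\Big(1+\frac d{4s}+\frac d{2\beta}\Big)^{-1}.$$
On a regular grid the minimax exponent is $\min(e_1,2s/d)$ (Wang et al. 2008; Cai et al. 2009). For i.i.d. designs with $d=1$ it is $\min(e_1,e_2)$ (Shen et al. 2020), and $e_2$ also arises for treatment effects (Kennedy et al. 2024). Constant variance under multivariate i.i.d. designs is treated by Robins et al. (2008), Aronow and Lopatto (2026) and Dobriban et al. (2026).

Many designs do react. Cai and Yang regress the waiting time of the Old Faithful geyser on the eruption length. That length depends in turn on the preceding wait (Azzalini and Bowman 1990), which is the previous response. Control systems and sequential experiments can use the whole past.

Time series theory, such as Fan and Yao (1998) and Zhao and Wu (2008), handles dependence through stationarity and a smooth mean. Work on adaptively collected data has largely concerned linear models (Lai and Wei 1982; Deshpande et al. 2018; Lin et al. 2023) or known sampling rules (Hadad et al. 2021). These results do not say how much an unknown mean costs when the design follows an unknown rule.

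To formulate the question, let $(X_i,Y_i)\in[0,1]^d\times\mathbb R$ be adapted to a filtration $(\mathcal F_i)$, with
$$Y_i=m(X_i)+\varepsilon_i,\qquad 1\le i\le n.\tag{1}$$
Given $\mathcal G_i=\sigma(\mathcal F_{i-1},X_i)$, the error has mean zero and variance $\sigma^2(X_i)$. Given $\mathcal F_{i-1}$, the point $X_i$ has a density $f_i$ of smoothness $\gamma>0$, bounded away from zero. This density is unknown and may change arbitrarily at every step, so it cannot be estimated.

For sub-Gaussian errors, we prove that the minimax exponent is
$$e_*=\min(e_1,e_2,e_3),\qquad e_3=\frac{s+\gamma}d+\frac{(s-\gamma)_+}{d+4s}.\tag{2}$$
The new term has two regimes. Feedback can make the unknown mean more harmful than on a grid if $\gamma<s$, whereas $e_3$ exceeds the grid exponent $2s/d$ if $\gamma>s$.

Both regimes come from one fact: feedback acts like a predictable bias of size $n^{-(s+\gamma)/d}$ in each response. Proposition 1 reduces its effect to this size. Proposition 3 shows that an invisible design rule can produce a smooth predictable bias of nearly this size.

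Several ingredients have precedents. Products of two separately fitted residuals appear in Newey and Robins (2018), iterated corrections for an unknown density in Robins et al. (2008), and predictable debiasing weights in Deshpande et al. (2018). For lower bounds, Wang et al. (2008) trade a random mean for variance by moment matching, and Robins et al. (2009) correlate the design with the mean. Aronow and Lopatto (2026) use Poissonization, small clusters of observations and bumps whose squares sum to one.

Section 2 defines the estimator and states the theorems. Section 3 reduces them to four propositions, Sect. 4 describes the computation, and Sect. 5 works out special cases. Section 6 concludes, and the Appendix contains the proofs.

## 2 Main result

Write $\mathcal X=[0,1]^d$ and $Z_i=\varepsilon_i^2$. Let $U$ be the vector of all monomials up to a fixed degree, starting with $1$, and put $t_i=(X_i-x)/h$. The infeasible local polynomial estimator is
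$$\tilde\sigma^2(x)=(1,0,\dots,0)\,\mathbf G(x)^{-1}\frac1{nh^d}\sum_{i=1}^nK(t_i)U(t_i)Z_i,\qquad \mathbf G(x)=\frac1{nh^d}\sum_{i=1}^nK(t_i)U(t_i)U(t_i)^T.\tag{3}$$
It is set to zero if $\mathbf G(x)$ is singular. Degree zero gives the Nadaraya–Watson estimator.

Let $p=\lceil\max(s,\gamma)\rceil$. For a power of two $a\le1$, divide $\mathcal X$ into cubes $Q$ of side $a$. Let $\Pi_a$ be the $L^2$ projection onto discontinuous splines of degree less than $p$ on these cubes. Its kernel is
$$\Pi_a(x,y)=a^{-d}\sum_{Q,l}P_{Q,l}(x)P_{Q,l}(y),$$
where the $P_{Q,l}$ are uniformly bounded polynomials restricted to $Q$. Through this kernel, $\Pi_a$ also acts on signed measures.

We first estimate $\int\phi m$ from a block $I$ of $\ell$ consecutive observations. Take $R$ consecutive sub-blocks of length $\lfloor\ell/R\rfloor$. In each, keep only the first $k_0$ points that fall in each cube of side $a$. Let $\mu_j$ put mass $a^d/k_0$ at each point kept in sub-block $j$. With $\Pi=\Pi_a$ and $\phi_1=\phi$, define
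$$\phi_{j+1}=\Pi\phi_j-\Pi(\phi_j\mu_j)+(\mathrm{Id}-\Pi)\{\phi_j(1-\Pi\mu_j)\},\qquad \hat T_I(\phi)=\sum_{j=1}^R\mu_j(\phi_jY).\tag{4}$$
Here $\mu_j(\phi Y)=(a^d/k_0)\sum\phi(X_i)Y_i$, summed over the kept points. The map $\hat T_I$ is linear, and it defines the spline estimator
$$\hat m_{I,H}(x)=\hat T_I\{\Pi_H(x,\cdot)\}.$$

Next let $I_j=\{i:n(1-2^{1-j})<i\le n(1-2^{-j})\}$ and $\ell_j=n2^{-j}$. Fix $\eta\in(0,1/2]$, and call $I_j$ active if $\ell_jh^d\ge n^\eta$. For $i$ in an active block $I_j$, set
$$\hat Z_i=\{Y_i-\hat m_{I_{j+1},H_1}(X_i)\}\{Y_i-\hat m_{I_{j+2},H_2}(X_i)\}.\tag{5}$$
For all other $i$, set $\hat Z_i=0$. The feasible estimator $\hat\sigma^2$ is (3) with $\hat Z_i$ in place of $Z_i$.

The Hölder norm $\|\cdot\|_{C^t}$ is the largest supremum norm of the derivatives up to order $\lceil t\rceil-1$, plus the Hölder seminorm of order $t-\lceil t\rceil+1$ of the highest ones. Fix $s,\beta,\gamma>0$ and $L\ge2$. The assumptions are as follows.

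- **(A1)** $\|m\|_{C^s}\le L$.
- **(A2)** $\mathsf E(\varepsilon_i\mid\mathcal G_i)=0$ and $\mathsf E\{\exp(\varepsilon_i^2/L^2)\mid\mathcal G_i\}\le2$.
- **(A3)** Almost surely, $f_i\ge1/L$ and $\|f_i\|_{C^\gamma}\le L$.
- **(A4)** $\mathsf E(\varepsilon_i^2\mid\mathcal G_i)=\sigma^2(X_i)$ with $\|\sigma^2\|_{C^\beta}\le L$. We allow $\beta=\infty$, which means that $\sigma^2$ is constant and $d/\beta=0$.
- **(A5)** The kernel $K\ge0$ is infinitely differentiable and supported in $[-1,1]^d$, with $K(0)>0$. Also $h\le1$ and $nh^d\ge n^c$ for some $c>0$.
- **(A6)** Let $\langle z\rangle$ be the smallest integer power of two that is at least $z$. In (4),
$$R=\Big\lceil\frac2\eta+\frac{2d}{\gamma\wedge1}\Big\rceil,\qquad a=\langle\ell^{-(1-\eta)/d}\rangle,\qquad k_0=\Big\lceil\frac{\ell a^d}{2LR}\Big\rceil.$$
In (5), with $\Gamma(\ell)=\ell^{-e_3}+(\ell^2h^d)^{-2s/(4s+d)}$,
$$H_2=\langle h\wedge\Gamma(\ell_j)^{1/(2s)}\rangle,\qquad H_1=\langle H_2\vee\ell_j^{-1/d}\rangle.$$

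Let $\mathcal P_n$ be the set of laws satisfying (A1)–(A4). Stochastic orders are uniform over the laws allowed by the stated assumptions.

**Theorem 1** *Under (A1)–(A3), (A5) and (A6), if $\delta>\eta\max\{1,2(s+\gamma)/d\}$, then*
$$\|\hat\sigma^2-\tilde\sigma^2\|_\infty=O_p\Big[n^\delta\big\{n^{-e_3}+(n^2h^d)^{-2s/(4s+d)}+(nh^d)^{-1}\big\}\Big].$$

In the next two theorems, $U$ consists of the monomials of degree less than $\beta$, and $U=1$ if $\beta=\infty$.

**Theorem 2** *Let $d\ge1$, $s,\gamma>0$, $0<\beta\le\infty$ and $\delta>0$.*

*(i) Under (A5) and (A6), with $h=n^{-\min(e_1,e_2)/\beta}$ and $\eta$ small enough,*
$$\sup_{P\in\mathcal P_n}P\big(\|\hat\sigma^2-\sigma^2\|_\infty>n^{-e_*+\delta}\big)\to0.$$

*(ii) With $x_0$ the centre of $\mathcal X$ and the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_T\sup_{P\in\mathcal P_n}P\big(|T-\sigma^2(x_0)|>n^{-e_*-\delta}\big)\ge\tfrac12.$$
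*The laws used in (ii) have i.i.d. standard normal $\varepsilon_i/\sigma(X_i)$ and satisfy $\max_i\|f_i-1\|_{C^\gamma}=o(1)$.*

An SCB is honest at level $1-\alpha$ if the infimum over $\mathcal P_n$ of its simultaneous coverage probability is at least $1-\alpha-o(1)$.

**Theorem 3** *Let $\beta<\infty$ and*
$$e_0=\frac{2s\{d+2s+2\min(s,\gamma)\}}{d(d+4s)}.$$

*(i) Suppose $e_0>e_1$, (A5) and (A6) hold, $h=n^{-1/(2\beta+d)+o(1)}$, and $\eta$ is small enough. Then, over $\mathcal P_n$ and for some $c>0$,*
$$\|\hat\sigma^2-\tilde\sigma^2\|_\infty=O_p\{n^{-c}(nh^d)^{-1/2}\}.$$
*For $h=(\log n/n)^{1/(2\beta+d)}$ and a constant $C=C(L,\beta,d,K)$, the band $\hat\sigma^2(x)\pm C(\log n/n)^{e_1}$ is honest at every level.*

*(ii) If $e_0<e_1$, there is $c>0$ such that no SCB that is honest at a level above $1/2$ has maximal width $O_p(n^{-e_1+c})$.*

The difference in part (i) is $o_p\{(nh^d\log n)^{-1/2}\}$. Hence, whenever $\tilde\sigma^2$ obeys an extreme value limit like (6) of Cai and Yang (2015), $\hat\sigma^2$ obeys the same limit. We do not assert such a limit for every design rule.

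## 3 Error decomposition

Write $V\prec v$ if, for all $\delta,D>0$, $P(|V|>n^\delta v)\le n^{-D}$ for large $n$, uniformly in the law and in any indices present. This relation is preserved under maxima over polynomially many indices.

Let $r=m-\Pi m$ in (4). Since $\Pi$ is self-adjoint,
$$\int\phi_{j+1}m=\int\phi_jm-\mu_j(\phi_j\Pi m)-\mu_j\{\Pi(\phi_jr)\}.$$
Substituting $Y=\Pi m+r+\varepsilon$ and summing over $j$ gives the exact identity
$$\hat T_I(\phi)-\int\phi m=\sum_{j=1}^R\Big[\mu_j(\phi_j\varepsilon)+\mu_j\{(\mathrm{Id}-\Pi)(\phi_jr)\}\Big]-\int\phi_{R+1}m.\tag{6}$$
The first term in the bracket is a martingale sum. The second involves a function orthogonal to splines, so its bias is a product of the approximation errors of $m$ and $f_i$.

**Proposition 1** *Assume (A1)–(A3) and (A6), and let $I$ have length $\ell\ge n^c$ for some $c>0$. Let $\phi$ be measurable with respect to the $\sigma$-field preceding $I$, with $\|\phi\|_1\prec A$ and $\|\phi\|_\infty\prec B$. Then*
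$$\hat T_I(\phi)-\int\phi m\prec bA+(AB/\ell)^{1/2}+B/\ell,\qquad b=\ell^{-(1-\eta)(s+\gamma)/d}.$$

Now fix an active block $I_j$ and write $\ell=\ell_j$. For $t=1,2$, put $r_t=m-\Pi_{H_t}m$ and $D_t=\hat m_{I_{j+t},H_t}-\Pi_{H_t}m$. With all functions evaluated at $X_i$,
$$\hat Z_i-Z_i=\{\varepsilon_i(r_1+r_2)+r_1r_2\}-(\varepsilon_i+r_2)D_1-(\varepsilon_i+r_1-D_1)D_2.\tag{7}$$
Let $w(y)$ be an entry of $(KU)\{(y-x)/h\}$. Denote by I, II and III the sums over $I_j$ of the three terms in (7), with weights $w(X_i)/(\ell h^d)$.

**Proposition 2** *Under the assumptions of Theorem 1,*
$$|\mathrm I|+|\mathrm{II}|+|\mathrm{III}|\prec\ell^{2\eta(s+\gamma)/d}\{\Gamma(\ell)+(\ell h^d)^{-1}\}.$$

For the converse, fix any $\eta>0$ and put
$$\zeta=n^{-(1+\eta)/d},\qquad\tau=\zeta^sn^{-\eta},\qquad\rho=\zeta^\gamma n^{-\eta}.$$
Choose a smooth $\psi$ supported in $(-2,2)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]^d$. Define
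$$S_\omega(x)=\sum_{c\in\mathbb Z^d}\omega_c\,\psi(x/\zeta-c),\qquad |u|_{*,x}=\max_{|\nu|\le p}\zeta^{|\nu|}|\partial^\nu u(x)|,\qquad |u|_*=\sup_{x\in\mathcal X}|u|_{*,x}.$$
Only $O(\zeta^{-d})$ coordinates of $\omega$ matter, and we discard the others.

Call $(u_i,v_i)_{i\le n}$ a *perturbation* if $u_i$ and $v_i$ are functions of $x$ and of the first $i-1$ observations, with
$$|u_i|_*\le\rho\tau,\qquad|v_i|_*\le\rho\tau^2.\tag{8}$$
Let $Q_{g,u,v}$ be the law of the sample when the $\omega_c$ are i.i.d. standard normal, each $X_i$ is uniform and independent of $\omega$ and the past, and
$$Y_i\mid\omega,X_i,\text{past}\ \sim\ N\{g(X_i)+\tau S_\omega(X_i)+u_i(X_i),\ 1+v_i(X_i)\}.$$

**Proposition 3** *Uniformly over $\|g\|_{C^s}\le1$ and all perturbations, $Q_{g,u,v}$ is within $o(1)$ in total variation of a mixture of laws in $\mathcal P_n$. These laws have means $g+\tau S_\omega$, i.i.d. $N(0,1)$ errors, and $\max_i\|f_i-1\|_{C^\gamma}=o(1)$.*

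A predictable bias can cancel what the past reveals about a random mean. That mean then looks like extra noise.

**Proposition 4** *Let $\Delta=n^{-e_3-\eta\{3+(s+\gamma)/d\}}$. Let $Q_0$ be the law with i.i.d. uniform design, Gaussian random mean $\tau S_\omega$ and i.i.d. $N(0,1+\Delta)$ errors. There are a perturbation $(u,v)$ and a random function $g$, with $P(\|g\|_{C^s}\le1)\to1$, such that the mixture of $Q_{g,u,v}$ over $g$ is within $o(1)$ of $Q_0$ in total variation.*

## 4 Implementation

The procedure needs $s,\beta,\gamma,L$ and the order in which the data arrived. It does not use the design rule.

1. Choose $h$ as in Theorem 2 or 3, and obtain the other constants from (A6).
2. For each active block, apply (4) on the next two blocks to the functions $H_t^{-d}P_{Q,l}$ of mesh $H_t$. This gives the coefficients of the two splines.
3. Form the products (5) and smooth them by (3).

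Every $\phi_j$ in step 2 is a piecewise polynomial of bounded degree, so all integrals are explicit. When $\gamma\le s$, the two meshes coincide. When $\gamma>s$, the second may be much finer than the spacing of the design. This lets the estimator use close pairs of design points and improve on the grid rate.

## 5 Examples

*Smooth feedback.* If $\gamma\ge d/4$, then
$$e_3\ge\frac sd+\frac14\ge\frac{4s}{d+4s}\ge e_2.$$
So $e_*=\min(e_1,e_2)$, which by the proof of Theorem 2 is also the exponent for an i.i.d. uniform design. This covers any rule that adds independent noise, with a fixed smooth positive periodic density, to an arbitrary function of the past, modulo one. If $\gamma<d/4$, then $e_3<\min(e_1,e_2)$ for $s=d/4$ and large $\beta$. Thus $d/4$ is exactly the smoothness that makes feedback free for all $s$ and $\beta$.

*Constant variance.* For $\beta=\infty$, the exponent is $1/2$ exactly when
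$$s\ge d/4\qquad\text{and}\qquad8s(s+\gamma)\ge d^2.\tag{9}$$
For grids and i.i.d. designs the first condition suffices. For $s<d/4$, the exponent $4s/(d+4s)$ of Robins et al. (2008) survives feedback exactly when $\gamma\ge s(3d-4s)/(d+4s)$.

*The setting of Cai and Yang.* Let $d=1$, $U=1$ and $h=n^{-1/5+o(1)}$. Under (A1)–(A3), Theorem 1 gives their conclusion $\|\hat\sigma^2-\tilde\sigma^2\|_\infty=o_p(n^{-1/2})$ as soon as $s>5/16$ and $8s(s+\gamma)>1$.

If $8s(s+\gamma)<1$, no estimator $T$ has this property uniformly. Otherwise $\int T\mathbf G/\int\mathbf G$ would be within $o_p(n^{-1/2})$ of a weighted mean of the $Z_i$. The weights $h^{-1}\int_{\mathcal X}K\{(X_i-x)/h\}dx$ are bounded above and below. A constant variance would then be estimable at rate $n^{-1/2}$, contrary to (9).

## 6 Conclusions

For sub-Gaussian martingale errors and Hölder design densities bounded away from zero, formula (2) gives the minimax exponent for the variance function in every dimension and for all positive smoothness orders. It locates the threshold for confidence bands of oracle width. The results are sharp in the exponent only, so logarithmic factors and the case $e_0=e_1$ of Theorem 3 remain open. Adaptation to unknown smoothness and finite-sample performance have not been studied here.

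## Appendix A

Constants $c,C$ depend only on the fixed parameters, including $\eta$. Put $\Lambda=\log n$, and take $n$ large throughout.

### A.1 Preliminaries

The form of the kernel and Taylor's theorem give, for $0<t\le p$,
$$\|\Pi_a\nu\|_1\le C|\nu|(\mathcal X),\qquad\|\Pi_au\|_\infty\le C\|u\|_\infty,\qquad\|u-\Pi_au\|_\infty\le Ca^t\max_Q\|u\|_{C^t(Q)}.\tag{10}$$

**Lemma 1** *Assume (A2) and (A3). For $i$ in a block of length $\ell$, let $u_i$ be $\mathcal F_{i-1}$-measurable functions with $\|u_i\|_1\le A$ and $\|u_i\|_\infty\le B$. Each of*
$$\sum u_i(X_i)\varepsilon_i,\qquad\sum\Big\{u_i(X_i)-\int u_if_i\Big\},\qquad\sum u_i(X_i)\{Z_i-\mathsf E(Z_i\mid\mathcal G_i)\}$$
*exceeds $C\{(\ell ABz)^{1/2}+Bz\}$ in modulus with probability at most $2e^{-z}$.*

*Proof* The summands are martingale differences. For $q\ge2$, their conditional $q$th absolute moments are at most $q!\,C^qAB^{q-1}$. Their conditional moment generating functions at $t$ are therefore at most $\exp(CABt^2)$ for $|t|\le c/B$. Chernoff's bound finishes the proof. ∎

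Thus these sums are $\prec(\ell AB)^{1/2}+B$, and $\sum|u_i(X_i)|\prec\ell A+B$. The same holds if only $\|u_i\|_1\prec A$ and $\|u_i\|_\infty\prec B$. To see this, replace $u_i$ by zero whenever its norms exceed $n^\delta A$ or $n^\delta B$.

**Lemma 2** *Assume (A2), (A3) and (A5). With probability tending to one uniformly, the eigenvalues of $\mathbf G(x)$ lie in $[c,C]$ for all $x$. If (A4) also holds and $U$ is as in Theorem 2, then with probability tending to one uniformly,*
$$\|\tilde\sigma^2-\sigma^2\|_\infty\le C\big[h^\beta+\{\Lambda/(nh^d)\}^{1/2}\big].$$
*The term $h^\beta$ is absent if $\beta=\infty$.*

*Proof* Apply Lemma 1 with $A=Ch^d$, $B=C$ and $z=C\Lambda$ on a polynomially fine grid of points $x$. Extend to all $x$ using the Lipschitz continuity of the weights and $\max Z_i\prec1$. The martingale parts of both sums in (3) are then at most $C\{\Lambda/(nh^d)\}^{1/2}$.

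The compensator of $\mathbf G(x)$ lies between $L^{-1}$ and $L$ times the integral of $KUU^T$ over $(\mathcal X-x)/h$. This set contains a cube of side $1/2$ with a vertex at zero, and $K>0$ near zero. The eigenvalue bounds follow. Finally, (3) reproduces the Taylor polynomial of $\sigma^2$ at $x$, whose remainder is $O(h^\beta)$ on the window. ∎

We also use the following standard facts (Jacod 1975; Brémaud 1981).

**Lemma 3** *A predictable intensity $\lambda_t(z)$ with bounded total rate determines the law of a marked point process. The likelihood of its points $(T_i,z_i)$ on $[0,t]$ is $\prod_i\lambda_{T_i}(z_i)\exp(-\int_0^t\!\int\lambda)$. Given the earlier points and $T_i$, the mark $z_i$ has density proportional to $\lambda_{T_i}$. The intensity of a mixture of such laws is the posterior mean of their intensities.*

Fix also a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{c\in\mathbb Z^d}\chi^2(z-c)=1$.

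### A.2 Proof of Propositions

*Proof of Proposition 1* Let $\iota_i(x)$ indicate that a point at $x$ would be kept at time $i$. This function is $\mathcal F_{i-1}$-measurable and constant on each cube. The compensator of $\mu_j$ has density
$$\bar f_j=(a^d/k_0)\sum_i\iota_if_i,$$
summed over sub-block $j$. Its $C^\gamma$ norm on each cube is at most $2L^2$.

By Lemma 1, every cube receives at least $k_0$ points in each sub-block, except with probability smaller than any power of $n$. Comparing the kept count $k_0$ with its compensator gives $a^{-d}\int_Q\bar f_j-1\prec k_0^{-1/2}$. Hence
$$\|\bar f_j-1\|_\infty\prec\vartheta:=k_0^{-1/2}+a^{\gamma\wedge1},\qquad\|(\mathrm{Id}-\Pi)\bar f_j\|_\infty\le Ca^\gamma.\tag{11}$$

Let $u$ be measurable before sub-block $j$, with $\|u\|_\infty\prec B'$. Apply Lemma 1 to $\iota_iuP_{Q,l}$ and use (11). This gives
$$\|\Pi(u\mu_j)-\Pi u\|_\infty\prec\vartheta B'.$$
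In particular, $\|1-\Pi\mu_j\|_\infty\prec\vartheta$. Also $\|\Pi(\phi_j\mu_j)\|_1\le C\mu_j(|\phi_j|)$, which Lemma 1 controls. Induction in (4) now yields
$$\|\phi_j\|_\infty\prec\vartheta^{j-1}B,\qquad\|\phi_j\|_1\prec A+B/\ell,\qquad j\le R+1.$$

Consider (6). The choice of $R$ gives $\vartheta^R\le C/\ell$, so the last term is $\prec B/\ell$. By Lemma 1 and (10), the martingale parts of the other terms are $\prec(AB/\ell)^{1/2}+B/\ell$. The remaining compensators are
$$\int\bar f_j\,(\mathrm{Id}-\Pi)(\phi_jr)=\int\phi_jr\,(\mathrm{Id}-\Pi)\bar f_j\prec a^{s+\gamma}(A+B/\ell).$$
Since $a^{s+\gamma}\le Cb$, the proposition follows. ∎

*Proof of Proposition 2* Put $k_t=\ell H_t^d$ and $\lambda=k_1^{-1/2}+H_1^s+b$. By (A6),
$$H_2\le H_1\le2h,\qquad k_1\ge1,\qquad k_2\ell h^d\ge1.$$
If $\gamma\le s$, then $e_3\le2s/d$ and so $H_1=H_2$. Thus $H_2<H_1$ implies both $\gamma>s$ and $k_2<1$.

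*Term I.* Its martingale part is $\prec H_1^s(\ell h^d)^{-1/2}$. We claim that
$$\Big|\int wr_1r_2f_i\Big|\le Ch^dH_2^{2s}.$$
This follows from (10) if $H_1=H_2$. Otherwise rescale a cube of side $H_1$ to unit size. There $r_1$ has $C^s$ norm $O(H_1^s)$, while $w$ and $f_i$ have bounded $C^s$ norms. Hence
$$\|(\mathrm{Id}-\Pi_{H_2})(wr_1f_i)\|_\infty\le CH_1^s(H_2/H_1)^s=CH_2^s.$$
This function is supported on a set of volume $O(h^d)$, and $r_2$ is orthogonal to the range of $\Pi_{H_2}$. The claim follows.

*Term II.* By linearity, every finitely supported signed measure $\nu$ satisfies
$$\int D_t\,d\nu=\hat T_{I_{j+t}}(\Pi_{H_t}\nu)-\int m\,\Pi_{H_t}\nu.\tag{12}$$
Take $\nu=(\ell h^d)^{-1}\sum_{i\in I_j}w(X_i)\{\varepsilon_i+r_2(X_i)\}\delta_{X_i}$, which is measurable before $I_{j+1}$. Lemma 1 on each cube gives
$$\|\Pi_{H_1}\nu\|_\infty\prec\frac{k_1^{1/2}+k_1H_1^s}{H_1^d\,\ell h^d}\le\lambda h^{-d}.$$
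The support has volume $O(h^d)$, so $\|\Pi_{H_1}\nu\|_1\prec\lambda$. Proposition 1 yields $\mathrm{II}\prec\lambda\{b+(\ell h^d)^{-1/2}\}$.

*Term III.* Proposition 1, applied to each $H_1^{-d}P_{Q,l}$, shows that $\|D_1\|_\infty\prec\lambda$. Use (12) with $t=2$, replacing $\varepsilon_i+r_2$ in $\nu$ by $\varepsilon_i+r_1-D_1$. This measure is determined before $I_{j+2}$.

If $H_2=H_1$, the bound for II applies again. If $H_2<H_1$, each cube of side $H_2$ contains $\prec1$ points of $I_j$. We may then take $A=1$ and $B=(k_2h^d)^{-1}$, which gives $\mathrm{III}\prec b+(k_2\ell h^d)^{-1/2}$.

*Combining the terms.* Using $2xy\le x^2+y^2$ and $k_2\le C\ell h^d$, we obtain in both cases
$$|\mathrm I|+|\mathrm{II}|+|\mathrm{III}|\prec H_2^{2s}+b^2+b\min(1,k_2^{-1/2})+(k_2\ell h^d)^{-1/2}.\tag{13}$$
Here $H_2^{2s}\le C\Gamma(\ell)$. At the cost of the factor $\ell^{2\eta(s+\gamma)/d}$, we may replace $b$ by $b_0=\ell^{-(s+\gamma)/d}$, and $b_0^2\le\ell^{-e_3}$.

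If $h\le\Gamma(\ell)^{1/(2s)}$, then $k_2\ge\ell h^d$. The last two terms of (13) are then at most $b_0^2+2(\ell h^d)^{-1}$.

Otherwise $H_2^{2s}\ge\Gamma(\ell)$, so the last term is at most $(\ell^2h^d)^{-2s/(4s+d)}$. For the third term, if $\gamma>s$ then $b_0=\ell^{-e_3}$. If $\gamma\le s$, then $k_2\ge\ell^{2(s-\gamma)/(d+4s)}$ and $b_0k_2^{-1/2}\le\ell^{-e_3}$. ∎

*Proof of Proposition 3* *Step 1: continuous time and clusters.* Condition each $\omega_c$ on $|\omega_c|\le\Lambda$, and call the resulting product prior $\pi_0$. This changes the law by $o(1)$. Let the observations arrive at the times of an independent Poisson process of rate $n$, with $u_i=v_i=0$ for $i>n$. Call this law $Q$. With probability tending to one, at least $n$ points arrive by time $2$.

Let $C(x)=\{c:|x/\zeta-c|_\infty\le2\}$. At each arrival, link all indices in $C(X_i)$. The connected components, including singletons, are called *clusters*. The *load* of a cluster is its number of arrivals.

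Fix an integer $J>1/\eta$. Call a history *good* if all loads are at most $J$ and all $|Y_i|\le\Lambda$. A load above $J$ requires $J+1$ arrivals within distance $C\zeta$ of each other. By time $2$ this has probability at most $Cn(n\zeta^d)^J=o(1)$. So under $Q$ the history stays good until time $2$ with probability tending to one.

The posterior $\bar\pi_t$ of $\omega$ under $Q$ is a product of densities $\bar\pi_A$ over the clusters $A$. On good histories each factor is $1+O(\tau\Lambda^2)$ times the corresponding prior factor.

*Step 2: the design rule.* We define a second density $\pi_t$ and a function $q_t(x,\omega)$ from the history, starting at $\pi_0$. Let $u,v$ be the perturbation in force for the next arrival. Define polynomials $M_j$ by
$$\exp(yz+y^2w/2)=\sum_jM_j(z,w)\,y^j/j!.$$
Set $\delta_0=0$ and, for $1\le j\le J$,
$$\delta_j(x)=\int M_j\Big\{S_\omega(x)+\frac{u(x)}\tau,\frac{v(x)}{\tau^2}\Big\}d\bar\pi_{t-}-\int S_\omega(x)^j\,d\pi_{t-}.$$
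For $x$ in the support of $\chi(x/\zeta-c)$, let $\xi_c(x,\cdot)$ be the polynomial of degree at most $J$ satisfying
$$\int\xi_c(x,\omega_c)S_\omega(x)^j\,d\pi_{t-}=\delta_j(x),\qquad0\le j\le J.\tag{14}$$
Put
$$q_t(x,\omega)=\sum_c\chi^2(x/\zeta-c)\,\xi_c(x,\omega_c).$$

Let $\varphi_w$ be the $N(0,w)$ density. Between arrivals and at an arrival $(X,Y)$, respectively, set
$$\partial_t\log\pi_t(\omega)=-n\int_{\mathcal X}q_t(x,\omega)\,dx,\qquad\pi_t\propto\pi_{t-}\{1+q_t(X,\omega)\}\varphi_1\{Y-g(X)-\tau S_\omega(X)\}.\tag{15}$$

The drift in (15) is a sum of functions of single coordinates. Each has $\pi_t$-mean zero, by (14) with $j=0$. The jump involves only the coordinates in $C(X)$. Hence $\pi_t$ remains a product of probability densities $\pi_A$ over the clusters.

Between arrivals, (15) is a differential equation for finitely many polynomial coefficients. It is smooth as long as the systems (14) are nonsingular.

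*Step 3: stability on good histories.* Put
$$\lambda_A=\|\log(\pi_A/\bar\pi_A)\|_\infty,\qquad\lambda(x)=\max\{\lambda_A:A\cap C(x)\ne\emptyset\}.$$
Suppose that all $\lambda_A\le\rho^{1/2}$ before the current time. The marginal of $\pi_{t-}$ on $C(x)$ is then $1+o(1)$ times that of $\pi_0$.

Expand $\xi_c$ in monic Hermite polynomials. Under the standard Gaussian law, the matrix of (14) is triangular with diagonal entries $j!$, because $\psi(x/\zeta-c)=1$. The actual matrix differs from it by $o(1)$, and its entries are bounded in $|\cdot|_{*,x}$. It is therefore invertible, with inverse bounded in $|\cdot|_{*,x}$.

Every term of $M_j(S+u/\tau,v/\tau^2)-S^j$ contains a factor $u/\tau$ or $v/\tau^2$. So (8) gives $|\delta_j|_{*,x}\le\Lambda^C\{\rho+\lambda(x)\}$. Consequently, for all $\omega$ in the support of $\pi_0$,
$$|q_t(\cdot,\omega)|_{*,x}\le\Lambda^C\{\rho+\lambda(x)\}.\tag{16}$$

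At an arrival, the Gaussian log-likelihoods used for $\pi$ and $\bar\pi$ differ by a term free of $\omega$ plus $O(\rho\tau^2\Lambda^2)$. At most $5^d$ clusters merge, and normalization at most doubles the supremum of a log ratio. By (16), the new cluster has
$$\lambda_A\le\Lambda^C\{\rho+\lambda(X)\},$$
where $\lambda(X)$ is taken just before the arrival.

Let $\lambda^{(r)}$ be the supremum so far of $\lambda_A$ over clusters of load at most $r$. Clusters have bounded size and $n\zeta^d=n^{-\eta}$. Hence the total drift of any $\lambda_A$ up to time $2$ is at most
$$\theta=n^{-\eta}\Lambda^C(\rho+\lambda^{(J)}).$$
A cluster of load $r$ is formed from clusters of smaller load, so
$$\lambda^{(0)}\le\theta,\qquad\lambda^{(r)}\le\Lambda^C(\rho+\lambda^{(r-1)})+\theta.$$
Iterating $J$ times gives $\lambda^{(J)}\le\Lambda^C(\rho+\theta)$, and hence $\lambda^{(J)}\le\Lambda^C\rho=o(\rho^{1/2})$.

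This bound also holds just after a jump that keeps the history good. The provisional bound $\rho^{1/2}$ is therefore never reached. The construction exists on all good histories up to time $2$, and $|q_t|_*\le\Lambda^C\rho$. Set $q_t=0$ after time $2$ or once the history is no longer good.

*Step 4: the laws belong to $\mathcal P_n$.* Let $P_\omega$ have intensity
$$n\{1+q_t(x,\omega)\}\,\varphi_1\{y-g(x)-\tau S_\omega(x)\}.$$
Let $\mathcal F_{i-1}$ contain the first $i-1$ points and the time $T_i$. By Lemma 3, the errors are i.i.d. $N(0,1)$ and $f_i$ is proportional to $1+q_{T_i}$. Moreover,
$$\|q_t\|_{C^\gamma}\le C\zeta^{-\gamma}|q_t|_*\le\Lambda^Cn^{-\eta},\qquad\|\tau S_\omega\|_{C^s}\le C\Lambda n^{-\eta}.$$
So the first $n$ observations satisfy (A1)–(A4), with $\|f_i-1\|_{C^\gamma}=o(1)$.

*Step 5: comparison.* By Lemma 3 and (15), $\pi_t$ is the posterior under $\bar P=\int P_\omega\,d\pi_0$ on good histories. Write $y'=y-g(x)$. The intensities of $\bar P$ and $Q$, divided by $n$, are
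$$\int(1+q_t)\,\varphi_1(y'-\tau S_\omega)\,d\pi_{t-}\qquad\text{and}\qquad\int\varphi_{1+v}(y'-u-\tau S_\omega)\,d\bar\pi_{t-}.\tag{17}$$
Both integrate to one over $y$. Thus arrival times and locations have the same intensity under the two laws.

For $|z|\le C\Lambda$ and $|w|\le1$, Taylor expansion in $\tau$ gives
$$\Big\|\varphi_{1+\tau^2w}(\cdot-\tau z)-\sum_{j=0}^J\frac{(-\tau)^j}{j!}M_j(z,w)\varphi_1^{(j)}\Big\|_1\le C(\tau\Lambda)^{J+1}.$$
By (14) and $\sum_c\chi^2=1$, the expansions of the two densities in (17) agree through order $J$. Their $L^1$ distance is therefore $o(1/n)$.

Couple the processes one arrival at a time. They differ by time $2$ with probability at most $2n\cdot o(1/n)$ plus the $Q$-probability of a bad history. This is $o(1)$, and keeping only the first $n$ observations completes the proof. ∎

*Proof of Proposition 4* Put $k=n^{2(s-\gamma)_+/(d+4s)}$ and $H=(k/n)^{1/d}$, so that $H\ge\zeta$. Direct calculation gives
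$$\Delta k^{1/2}=\rho\tau n^{-\eta},\qquad\Delta k\le n^{-\eta},\qquad\Delta\le n^{-3\eta}H^{2s}.$$
Let $g(x)=\Delta^{1/2}\sum_c\theta_c\chi(x/H-c)$, with i.i.d. standard normal $\theta_c$. Then $\operatorname{var}g(x)=\Delta$ for every $x$, and $\|g\|_{C^s}\to0$ in probability.

*The perturbation.* Let $F$ and $G$ be the covariance kernels of $\tau S_\omega$ and $g$. At step $i$, use the same letters for their matrices at $X_1,\dots,X_{i-1}$. Let $\mathbf f(x)$, $\mathbf g(x)$, $\mathbf Y$ and $\mathbf u$ be the vectors with entries $F(x,X_j)$, $G(x,X_j)$, $Y_j$ and $u_j(X_j)$, for $j<i$. Define recursively
$$\Sigma_0=(1+\Delta)\mathrm{Id}+F,\qquad\Sigma_1=\mathrm{Id}+\operatorname{diag}\{v_j(X_j)\}+F+G,$$
$$u_i=\mathbf f^T\Sigma_0^{-1}\mathbf Y-(\mathbf f+\mathbf g)^T\Sigma_1^{-1}(\mathbf Y-\mathbf u),\qquad v_i=(\mathbf f+\mathbf g)^T\Sigma_1^{-1}(\mathbf f+\mathbf g)-\mathbf f^T\Sigma_0^{-1}\mathbf f.$$
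If (8) fails at some step, set $u_i=v_i=0$ from that step on.

Before such a failure, Gaussian conditioning shows that $Y_i$, given the past and $X_i=x$, has law
$$N\big\{\mathbf f^T\Sigma_0^{-1}\mathbf Y,\ 1+\Delta+F(x,x)-\mathbf f^T\Sigma_0^{-1}\mathbf f\big\}$$
under both $Q_0$ and the mixture of $Q_{g,u,v}$. The two laws thus agree on the event of no failure. It remains to show that failure has $Q_0$-probability $o(1)$.

*Matrix bounds.* With probability tending to one, every cube of side $8\zeta$ holds at most $\Lambda$ design points, and every cube of side $4H$ holds at most $Ck\Lambda$. Fix such a design, and put $\varpi=\Delta(k\Lambda)^{1/2}$.

Suppose that $|v_j|_*\le\rho\tau^2$ for $j<i$. Then $\Sigma_0-\mathrm{Id}$ and $\Sigma_1-\mathrm{Id}$ have absolute row sums $o(1)$. Both inverses therefore have norm at most $2$ on $\ell^1$, $\ell^2$ and $\ell^\infty$. Since $\rho\tau^2\le\varpi$, the columns of $\Sigma_1-\Sigma_0$ have Euclidean norm at most $C\varpi$. Also,
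$$\|\mathbf f\|_1\le C\tau^2\Lambda,\qquad\|\mathbf g\|_2\le C\varpi,\qquad\|\mathbf f+\mathbf g\|_1=o(1).$$
It follows that
$$\mathbf z:=\Sigma_1^{-1}(\mathbf f+\mathbf g)-\Sigma_0^{-1}\mathbf f=\Sigma_1^{-1}\{\mathbf g-(\Sigma_1-\Sigma_0)\Sigma_0^{-1}\mathbf f\}$$
satisfies $\|\mathbf z\|_2\le C\varpi$. All these vector bounds also hold after applying $\zeta^{|\nu|}\partial^\nu$ with $|\nu|\le p+1$.

*The variance bound.* Since $v_i=\mathbf z^T(\mathbf f+\mathbf g)+\mathbf f^T\Sigma_0^{-1}\mathbf g$,
$$|v_i|_*\le C\varpi(\varpi+\tau^2\Lambda)\le\rho\tau^2.$$
By induction this holds at every step of the unstopped recursion, in which $v_i$ and $\mathbf z$ depend only on the design.

*The mean bound.* We have $u_i=-\mathbf z^T\mathbf Y+(\mathbf f+\mathbf g)^T\Sigma_1^{-1}\mathbf u$. Under $Q_0$, given the design, $\mathbf z^T\mathbf Y$ and its scaled derivatives are centred Gaussian with standard deviation at most $C\varpi$. Take a union bound over $i$ and a polynomially fine grid, and use the derivatives of order $p+1$ between grid points. With probability tending to one, $|\mathbf z^T\mathbf Y|_*\le\varpi\Lambda$ for all $i$. On this event,
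$$|u_i|_*\le\varpi\Lambda+\tfrac12\max_{j<i}|u_j|_*.$$
Hence $|u_i|_*\le2\varpi\Lambda\le\rho\tau$ for all $i$. ∎

### A.3 Proof of Theorems

*Proof of Theorem 1* By Lemma 2, it suffices to bound $(nh^d)^{-1}\sum_iw(X_i)(\hat Z_i-Z_i)$ uniformly in $x$. There are $O(\Lambda)$ active blocks. Each enters with weight $\ell/n$, and
$$\frac\ell n\{\Gamma(\ell)+(\ell h^d)^{-1}\}\le\Gamma(n)+2(nh^d)^{-1}.$$
Here we used $4s/(4s+d)<1$ and $\ell^{1-e_3}/n\le n^{-e_3}+n^{-1}$. Proposition 2 therefore bounds the active blocks. The remaining $O(n^\eta h^{-d})$ indices contribute $\prec n^\eta/(nh^d)$, by Lemma 1 and $\max Z_i\prec1$.

These bounds hold simultaneously on any grid of polynomial size. Proposition 1 gives $\max_i|\hat Z_i-Z_i|\prec n^C$, and $w$ is Lipschitz in $x$ with constant $C/h$. A fine enough grid thus controls all $x$. ∎

*Proof of Theorem 2* (i) Let $e=\min(e_1,e_2)$. The bias in Lemma 2 is $O(n^{-e})$. The inequalities $e\le e_1$ and $e\le e_2$ give, respectively,
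$$(nh^d)^{-1/2}\le n^{-e},\qquad(n^2h^d)^{-2s/(4s+d)}\le n^{-e}.$$
Now combine Lemma 2 with Theorem 1.

(ii) It suffices to find two mixtures of laws in $\mathcal P_n$, at total variation distance $o(1)$, whose values of $\sigma^2(x_0)$ are fixed and differ by at least $n^{-e_*-\delta/2}$. Any test between them has error probabilities summing to $1-o(1)$, which gives the claim. Random means are conditioned to satisfy (A1), at a cost of $o(1)$.

If $e_*=e_3$, apply Propositions 3 and 4 with $\eta$ small. The two variances are the constants $1$ and $1+\Delta$.

In the other cases use an i.i.d. uniform design and Gaussian errors. Put
$$\Delta=n^{-e_*-\delta/2},\qquad h=n^{-e_*/\beta},\qquad\psi_0(x)=\psi\{(x-x_0)/h\}.$$
Note that $\psi_0=1$ on $\mathcal X$ if $\beta=\infty$. The first law has $m=0$ and $\sigma^2=1+\Delta\psi_0^2$. The second has $\sigma^2=1$ and the mean specified below. Given the design, both are centred Gaussian with covariance at least $\mathrm{Id}$. By Pinsker's inequality, their distance is at most $C\|W\|_F$, where $W$ is the difference of the covariance matrices and $\|\cdot\|_F$ is the Frobenius norm.

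If $e_*=e_1$, take $m=0$. Then $\mathsf E\|W\|_F^2\le C\Delta^2nh^d=Cn^{-\delta}$.

If $e_*=e_2<e_1$, then $\beta>2s$, so $H=n^{-e_2/(2s)}\le h$. Take
$$m(x)=\Delta^{1/2}\psi_0(x)\sum_c\theta_c\chi(x/H-c)$$
with i.i.d. standard normal $\theta_c$. Its $C^s$ norm tends to zero in probability. The diagonal of $W$ vanishes. Its other entries are at most $\Delta$ in modulus, and they vanish unless both points lie in the support of $\psi_0$ and within $2H$ of each other in every coordinate. Hence $\mathsf E\|W\|_F^2\le C\Delta^2n^2h^dH^d=Cn^{-\delta}$. ∎

*Proof of Theorem 3* The difference $e_2-e_1$ has the sign of $2s/d-e_1$, and $e_0=\min(2s/d,e_3)$.

(i) Here $nh^d=n^{2e_1+o(1)}$. The three terms in Theorem 1 have exponents
$$e_3,\qquad\frac{2s(1+2e_1)}{4s+d},\qquad2e_1.$$
All exceed $e_1$ when $e_0>e_1$. This proves the first claim, and Lemma 2 then gives the band.

(ii) Here $e_*<e_1$. Choose $c>0$ and $\delta>0$ with $e_*+\delta/2<e_1-c$, and take the two mixtures from Theorem 2(ii). Under either one, an honest band contains both values of $\sigma^2(x_0)$ with probability at least $1-2\alpha-o(1)$. On that event its width is at least $n^{-e_*-\delta/2}$. Since $\alpha<1/2$, the width is not $O_p(n^{-e_1+c})$ uniformly over $\mathcal P_n$. ∎

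## References

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

Azzalini A, Bowman AW (1990) A look at some data on the Old Faithful geyser. Appl Stat 39:357–365

Brémaud P (1981) Point processes and queues: martingale dynamics. Springer, New York

Cai L, Yang L (2015) A smooth simultaneous confidence band for conditional variance function. TEST 24:632–655

Cai TT, Levine M, Wang L (2009) Variance function estimation in multivariate nonparametric regression with fixed design. J Multivar Anal 100:126–136

Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. In: Proceedings of the 35th International Conference on Machine Learning, PMLR 80

Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783

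Fan J, Yao Q (1998) Efficient estimation of conditional variance functions in stochastic regression. Biometrika 85:645–660

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. Proc Natl Acad Sci USA 118:e2014602118

Hall P, Carroll RJ (1989) Variance function estimation in regression: the effect of estimating the mean. J R Stat Soc Ser B 51:3–14

Jacod J (1975) Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. Z Wahrsch Verw Geb 31:235–253

Kennedy EH, Balakrishnan S, Robins JM, Wasserman L (2024) Minimax rates for heterogeneous causal effect estimation. Ann Stat 52:793–816

Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann Stat 10:154–166

Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023) Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532

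Newey WK, Robins JM (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138

Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collect 2:335–421

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305–1321

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3618

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Stat 36:646–664

Zhao Z, Wu WB (2008) Confidence bands in nonparametric time series regression. Ann Stat 36:1854–1878
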